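\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eT}{\mbox{$\epsilon$-transducer}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\hmu}{h_\mu}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\OA}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Computational Mechanics of Weakly Driven Channels:\\
Input entropy and the simplest $\epsilon$-transducer\\
onto a positive hidden Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many channels carry one given process to another. We ask how small the
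statistical complexity of their \eT s can be when the input supplies little
randomness. The target is any process generated by a finite hidden Markov model
with strictly positive symbol-labeled transition matrices. Let $\Cmu(\delta)$ be
the entropy of its causal states at resolution $\delta$. We obtain three
answers, each correct to an additive constant that depends only on the target's
model. Over all stationary inputs of entropy rate at most $h$, the least
complexity is $\Cmu(h)$. For each nonconstant IID input it is $\Cmu(p)$, where
$1-p$ is the probability of the likeliest symbol. If the output may miss the
target by a relative entropy rate $\beta\in(0,h]$, the first answer falls to
$\Cmu(\sqrt h)$, however small $\beta$ is. Thus, when the target has positive
statistical complexity dimension, exact transduction needs asymptotically twice
the memory of arbitrarily accurate transduction as $h\to0$.
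\end{abstract}

\tableofcontents

\section{Introduction}

A process can be easy to generate and yet very hard to track. Two hidden states
suffice to produce a process whose \eM\ has uncountably many states
\cite{Blackwell}. The gap arises because a generator makes random choices that
its output does not reveal, whereas a causal state must be readable from the
past.

The \eT\ of Barnett and Crutchfield \cite{BC} stands between these two kinds of
model. Its state must also be readable from the past, but that past includes an
input. A channel may therefore make its choices in public, using randomness that
the input provides. How much memory does this save? How does the saving
disappear as the input becomes predictable? Does it matter whether the output is
exactly right or only very nearly so?

These questions concern the \emph{simplest} channel between two processes.
Reference \cite{BC} observes that an input and an output do not determine a
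channel, and it suggests building a distance between processes from a minimal
one. Its optimality theorems, though, compare presentations of one fixed
channel. Here we minimize over the channel itself.

We treat targets generated by a finite hidden Markov model with strictly
positive matrices. For these, an input of entropy rate $h$ forces every exact
transducer to hold as much information as the target's causal state at
resolution $h$, up to a constant, and a suitable input makes this enough. An
entropy count alone gives only resolution $\sqrt h$. That weaker bound turns out
to be the right answer for approximate transduction. The additional cost of
exactness comes from words that almost never occur, whose probabilities an exact
channel must still not exceed.

We first describe the targets and define the costs. We then build transducers
that reproduce a target and show that they are optimal to within a constant.
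After that we treat approximate transduction and work out an example. Related
work and applications are discussed at the end. We assume familiarity with
Ref.~\cite{BC} and with information theory as in Ref.~\cite{CT}.

\section{Target Processes and their Causal States}

\subsection{Positive Presentations}

Alphabets are finite and logarithms are natural. We write
$Y_{i:j}=Y_i\cdots Y_{j-1}$, $Y_{<t}$ for a past, and $Y$ for the whole process.
Relative entropy is $D(\cdot\|\cdot)$ and $\|\cdot\|$ is the maximum norm.

Throughout, the \emph{target} $Y$ is the stationary process generated by
$k\times k$ matrices $T^{(y)}$, $y\in\OA$, where $|\OA|\geq2$, the sum
$T=\sum_yT^{(y)}$ is stochastic, and:
\begin{equation}
\tau=\min_{y,i,j}T^{(y)}_{ij}>0 . \label{eq:pos}
\end{equation}
This holds for an open, dense set of models of each size. The letter $c$ denotes
a positive constant that depends only on these matrices and may change from line
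to line. Constants in $O(\cdot)$ have the same dependence.

Let $\pi=\pi T$ be the stationary distribution, $\Sigma$ the simplex of
probability row vectors, and $e_1,\ldots,e_k$ its vertices. For a word $w$, let
$T^{(w)}$ be the corresponding matrix product. For any row vector $u$ and any
\emph{mixed state} $\eta\in\Sigma$, put:
\[
P_u(w)=uT^{(w)}\one,\qquad
\xi(u)=\big(P_u(w)\big)_{w\in\OA^k},\qquad
\eta\cdot w=\frac{\eta T^{(w)}}{P_\eta(w)} .
\]
Note that $P_\eta(w)\geq\tau^{|w|}$, and that $\eta\cdot y$ always lies in
$\Sigma_\tau=\{\eta\in\Sigma:\min_i\eta_i\geq\tau\}$.

The spaces $\mathcal V_\ell=\operatorname{span}\{T^{(w)}\one:|w|=\ell\}$ increase
with $\ell$ and satisfy $\mathcal V_{\ell+1}=\sum_yT^{(y)}\mathcal V_\ell$. They
therefore stop growing by $\ell=k$, so $\xi(u)$ determines all of $P_u$.

We use Birkhoff's theorem \cite{Birkhoff}: a strictly positive matrix contracts
Hilbert's projective distance $\max_{i,j}\log(b_ib'_j/b'_ib_j)$ between positive
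vectors by a factor less than one. It implies that
$\eta_t=\lim_{\ell\to\infty}\pi\cdot Y_{t-\ell:t}$ exists for every symbol
sequence, with $\eta_{t+1}=\eta_t\cdot Y_t$. The target's future morph given
$Y_{<0}$ is $P_{\eta_0}$, so its causal state can be identified with the point
$\xi(\eta_0)$.

\begin{definition}
The \emph{$\delta$-cell} of $\eta$ is
$J_\delta(\eta)=\lfloor\xi(\eta)/\delta\rfloor$, taken coordinatewise. The
target's \emph{statistical complexity at resolution $\delta$} is
$\Cmu(\delta)=\Ent[J_\delta(\eta_0)]$.
\end{definition}

Changing $\delta$ by a bounded factor changes $\Cmu(\delta)$ by $O(1)$, and
$\Cmu(\delta)$ is bounded when $\delta$ is bounded below. As $n\to\infty$,
$\Cmu(2^{-n})$ increases to the statistical complexity $\Cmu\in[0,\infty]$. The
limit $d_\mu=\lim_{\delta\to0}\Cmu(\delta)/\log(1/\delta)$, when it exists, is
the \emph{statistical complexity dimension} \cite{MC,JC}. Our three theorems do
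not need it to exist.

\subsection{Example}

The \emph{Cantor Process} has $\OA=\{0,1\}$ and:
\[
T^{(0)}=\frac1{10}\begin{pmatrix}5&1\\3&1\end{pmatrix},\qquad
T^{(1)}=\frac1{10}\begin{pmatrix}1&3\\1&5\end{pmatrix}.
\]
Write $\eta=(z,1-z)$. The two symbols send $z$ to $(3+2z)/(4+2z)$ and to
$1/(6-2z)$. These maps are injective and have the disjoint images
$[\frac34,\frac56]$ and $[\frac16,\frac14]$. So the causal state determines the
entire past, and $\Cmu=\infty$.

\subsection{Forgetting and Coarse-Graining}

We compare mixed states with the pseudometric:
\[
d(\eta,\eta')=\sup_w\left|\log\frac{P_\eta(w)}{P_{\eta'}(w)}\right| .
\]

\begin{Lem}[Forgetting]\label{lem:forget}
There is a $\rho\in(0,1)$ such that, for all $\eta,\eta'\in\Sigma$ and all $w$:
\begin{enumerate}
\item[(a)] $d(\eta,\eta')\leq\log(1/\tau)$;
\item[(b)] $\|\xi(\eta)-\xi(\eta')\|\leq d(\eta,\eta')\leq c\,\|\xi(\eta)-\xi(\eta')\|$;
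\item[(c)] $d(\eta\cdot w,\eta'\cdot w)\leq c\rho^{|w|}d(\eta,\eta')$.
\end{enumerate}
\end{Lem}

\begin{proof}
The entries of $T^{(w)}\one$ are within a factor $1/\tau$ of each other. Hence
$b_w=T^{(w)}\one/P_{\eta'}(w)\in\mathcal V_k$ has entries in $[\tau,1/\tau]$,
and:
\[
\frac{P_\eta(w)}{P_{\eta'}(w)}=\eta b_w=1+(\eta-\eta')b_w\in[\tau,1/\tau].
\]
This gives (a). Every $b\in\mathcal V_k$ satisfies
$|(\eta-\eta')b|\leq c\|b\|\,\|\xi(\eta)-\xi(\eta')\|$, which gives the upper
bound in (b). The lower bound holds since $|s-t|\leq|\log s-\log t|$ on $(0,1]$.

By Birkhoff's theorem, $b_{wv}$ and $b_w$ are at Hilbert distance at most
$\rho^{|w|}\log(1/\tau)$. Both satisfy $\eta'b=1$, so
$\|b_{wv}-b_w\|\leq c\rho^{|w|}$. Then (c) follows from:
\[
\left|\log\frac{P_{\eta\cdot w}(v)}{P_{\eta'\cdot w}(v)}\right|
=|\log\eta b_{wv}-\log\eta b_w|
\leq\tau^{-1}|(\eta-\eta')(b_{wv}-b_w)| .\qedhere
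\]
\end{proof}

Fix $L\geq1$ once and for all so that:
\begin{equation}
d(\eta\cdot w,\eta'\cdot w)\leq\tfrac14d(\eta,\eta')
\quad\text{whenever }|w|\geq L. \label{eq:L}
\end{equation}

\begin{Lem}[Nearby Cells]\label{lem:cells}
For random vectors $\xi,\xi'$ in $\mathbb R^{\OA^k}$:
\[
\Ent\big[\lfloor\xi/\delta\rfloor\,\big|\,\lfloor\xi'/\delta\rfloor\big]
\leq c+c\,\E\log\big(1+\|\xi-\xi'\|/\delta\big).
\]
In particular, the left side is $O(1)$ if $\E\|\xi-\xi'\|=O(\delta)$.
\end{Lem}

\begin{proof}
The left side is at most the entropy of
$V=\lfloor\xi/\delta\rfloor-\lfloor\xi'/\delta\rfloor$, and
$\|V\|\leq1+\|\xi-\xi'\|/\delta$. Apply Gibbs' inequality with the summable
weights $(1+\|v\|)^{-|\OA|^k-1}$ on the integer lattice. The last claim is
Jensen's inequality.
\end{proof}

\section{Transduction Cost}

A \emph{channel} here is stationary, causal, and defined on every input
sequence, as in Ref.~\cite{BC}. We do not require channel ergodicity. When it is
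driven by a stationary input $X$, its causal state $S_t$ is a function of the
joint past $(X_{<t},Y_{<t})$. Its statistical complexity is $C_X=\Ent[S_0]$,
which is infinite unless $S_0$ has a discrete distribution.

We need two properties established in Ref.~\cite{BC}. First, causal states proxy
the past:
\begin{equation}
\Prob(Y_{0:n}=w\mid X,Y_{<0})=Q_{S_0}(w|X_{0:n}), \label{eq:proxy}
\end{equation}
where $Q_s(w|x)$ is the probability that state $s$ answers the input word $x$
with $w$. Second, they are jointly unifilar: if $Q_s(w|x)>0$, the pair $(x,w)$
leads from $s$ to a single state $s\cdot(x,w)$, and:
\begin{equation}
Q_s(ww'|xx')=Q_s(w|x)\,Q_{s\cdot(x,w)}(w'|x'). \label{eq:unifilar}
\end{equation}

\begin{definition}
The \emph{transduction cost} $\Cost(X\to Y)$ is the infimum of $C_X$ over all
channels that map $X$ to $Y$. The \emph{cost at entropy rate $h$} is:
\[
\Cost(h)=\inf\{\Cost(X\to Y): X\text{ stationary},\ \hmu(X)\leq h\},
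\]
where $X$ may have any finite alphabet. The \emph{approximate cost}
$\Cost_\beta(h)$ is defined likewise, but allows any output $Y'$ over $\OA$
with:
\[
\overline D(Y'\|Y)=\limsup_{n\to\infty}\tfrac1nD(Y'_{0:n}\|Y_{0:n})\leq\beta .
\]
\end{definition}

The following are our main results. Each assumes Eq.~\eqref{eq:pos}, and each
error term is bounded by a constant that depends only on the matrices $T^{(y)}$.

\begin{theorem}[Entropy Sets the Resolution]\label{thm:h}
For $0<h\leq1$:
\[
\Cost(h)=\Cmu(h)+O(1).
\]
\end{theorem}

\begin{theorem}[IID Inputs]\label{thm:iid}
For every IID process $X$ with $p=1-\max_x\Prob(X_0=x)>0$:
\[
\Cost(X\to Y)=\Cmu(p)+O(1).
\]
\end{theorem}

\begin{theorem}[Approximate Transduction]\label{thm:approx}
For $0<\beta\leq h\leq1$:
\[
\Cost_\beta(h)=\Cmu(\sqrt h)+O(1).
\]
\end{theorem}

Theorem \ref{thm:h} combines Props.~\ref{prop:code} and \ref{prop:lowh}. Theorem
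\ref{thm:iid} combines Props.~\ref{prop:coin} and \ref{prop:lowp}. Theorem
\ref{thm:approx} is proved in Sec.~\ref{sec:approx}.

\section{Reproducing a Process}

\subsection{Rounding without Error}

A finite machine must round its mixed states. The rounding error can be repaid
by a rare jump.

\begin{Lem}[Rounding]\label{lem:round}
For $0<\omega\leq\frac12$ there is a set $\mathcal G_\omega\subset\Sigma_\tau$
of $O(\omega^{-(k-1)})$ points, with $O(1)$ in each $\omega$-cell, such that
every $\eta\in\Sigma_\tau$ has a point $[\eta]\in\mathcal G_\omega$ and a
vector $\kappa(\eta)\in\Sigma$ with $d(\eta,[\eta])\leq c\omega$ and:
\begin{equation}
P_\eta=(1-\omega)P_{[\eta]}+\omega\sum_j\kappa_j(\eta)P_{e_j}. \label{eq:split}
\end{equation}
\end{Lem}

\begin{proof}
Let $\delta=c_0\omega$, with $c_0$ a small constant. Choose one point of
$\Sigma_\tau$ from each $\delta$-cell that meets $\Sigma_\tau$, and let $[\eta]$
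be the point chosen from $\eta$'s cell. The counts and the distance bound are
immediate. A fixed linear right inverse of $\xi$ on its range gives a row vector
$u$ with $\xi(u)=\xi(\eta)-\xi([\eta])$ and $\|u\|\leq c\delta$. Then
$P_\eta=P_{[\eta]}+P_u$, and the empty word shows that $u\one=0$. Put
$\kappa(\eta)=[\eta]+u/\omega$. This is nonnegative once $cc_0\leq\tau$.
\end{proof}

Our exact machines run in blocks of fixed length, with fresh independent input
in each block. At a block boundary the machine's state is a mixed state, called
its \emph{anchor}. Let $\Prob(w,g'|g)$ be the probability, averaged over the
input, that a block starting at anchor $g$ emits $w$ and ends at $g'$. We will
arrange that:
\begin{equation}
\sum_{g'}\Prob(w,g'|g)\,P_{g'}(v)=P_g(wv)\quad\text{for all }g,w,v.
\label{eq:regen}
\end{equation}
By induction the same identity holds across several blocks. Taking $v$ empty
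shows that the output from $g$ has distribution $P_g$. Since $gT^n\to\pi$
uniformly in $g$, starting ever further back shows that a stationary run outputs
exactly the target. This remains so conditioned on the positions of the block
boundaries.

\subsection{A Coin-Driven Transducer}

\begin{Prop}[Coin Input]\label{prop:coin}
For IID $X$ with $p=1-\max_x\Prob(X_0=x)>0$, we have
$\Cost(X\to Y)\leq\Cmu(p)+c$.
\end{Prop}

\begin{proof}
Discard symbols of probability zero. If $p\leq\frac12$, merging all symbols but
the likeliest gives a coin with $\Prob(1)=p$. If $p>\frac12$, merging gives a
coin with $\Prob(1)\in[\frac14,\frac12]$. So it suffices to treat a coin with
$\Prob(1)=p\leq\frac12$.

\emph{The machine.} Fix a block length $m\geq\max(L,k|\OA|/\tau)$. Choose
distinct \emph{keys} $x^{y,j}\in\{0,1\}^m$, for $y\in\OA$ and $1\leq j\leq k$,
each containing exactly one $1$. Each key has probability
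$\omega=p(1-p)^{m-1}$, and $2^{1-m}p\leq\omega\leq\min(p,1/m)$. In particular,
$k|\OA|\omega\leq\tau\leq\frac12$. The set of anchors is
$\mathcal A=\mathcal G_\omega\cup\{e_1,\ldots,e_k\}$.

From anchor $g$, the machine emits its first $m-1$ symbols $v$ according to
$P_g$, whatever the input. Let $\zeta=g\cdot v$. At the last step it knows the
whole input block $x$, and it draws the last symbol from a distribution
$\gamma(\cdot|x)$. If $x=x^{y,j}$, it emits $y$ with probability
$P_\zeta(y)\kappa_j(\zeta\cdot y)$, and otherwise emits some fixed symbol other
than $y$. If $x$ is not a key, then:
\begin{equation}
\gamma(y|x)=\frac{P_\zeta(y)-\omega\sum_{\text{keys }x'}\gamma(y|x')}
{1-k|\OA|\omega}. \label{eq:gamma}
\end{equation}
This is nonnegative because $P_\zeta(y)\geq\tau$, and it sums to one. After
emitting $y$, the machine moves to anchor $e_j$ if $x=x^{y,j}$ for some $j$, and
otherwise to $[\zeta\cdot y]$. Its state consists of the anchor and the bits and
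symbols seen so far in the block. It is finite and jointly unifilar. Call it
$\mathsf M_p$.

\emph{Exactness.} By Eq.~\eqref{eq:gamma}, averaging over $x$ gives the last
symbol the distribution $P_\zeta$. Given $g$, $v$, and $y$, the jump to $e_j$ has
probability $\omega\kappa_j(\zeta\cdot y)$, and the move to $[\zeta\cdot y]$ has
probability $1-\omega$. So Eq.~\eqref{eq:split} gives Eq.~\eqref{eq:regen}.

\emph{Memory.} Let $G_b$ be the anchor at the start of block $b$, $w_b$ the
block's output, and $\chi_b$ the indicator that its input contains a $1$. For
any mixed states with $\zeta_{b+1}=\zeta_b\cdot w_b$, put $d_b=d(G_b,\zeta_b)$.
Along every run, Eq.~\eqref{eq:L} and Lemmas \ref{lem:forget}(a) and
\ref{lem:round} give:
\begin{equation}
d_{b+1}\leq\tfrac14d_b+c(p+\chi_b). \label{eq:track}
\end{equation}
Take a stationary run, condition on a boundary at time $0$, and let
$\zeta_b=\eta_{bm}$. Since $\E\chi_b\leq mp$, we get $\E\,d(G_0,\eta_0)\leq cp$.
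Each $p$-cell holds $O(1)$ anchors, so Lemma \ref{lem:cells} gives
$\Ent[G_0]\leq\Cmu(p)+c$. The rest of the state takes $O(1)$ values. Hence the
machine's state $R_t$ in the stationary run has $\Ent[R_0]\leq\Cmu(p)+c$.

\emph{The channel.} Given an input sequence, start the machine at time $t-\ell$
in its stationary distribution and let $\ell\to\infty$, as in Ref.~\cite{BC}. By
martingale convergence, for almost every input the state distributions converge
at every $t$. The set of such inputs is shift invariant and depends only on the
remote past. On other inputs, emit a constant sequence. This defines a channel
that reproduces the stationary run.

Write $Z=(X,Y)$. Stationarity and unifilarity give
$\Ent[R_0|Z_{<0}]=\Ent[R_n|Z_{<n}]\leq\Ent[R_0|Z_{<n}]$. Thus
$\I[R_0;Z_{0:n}|Z_{<0}]=0$, and so
$\Prob(Z_{0:n}|Z_{<0})=\Prob(Z_{0:n}|R_0)$ almost surely. (Compare
Ref.~\cite{TC}.) Every input word has positive probability, so the channel's
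causal state is almost surely a function of $R_0$. Therefore
$C_X\leq\Ent[R_0]$.
\end{proof}

\subsection{Compressing the Input}

The coin has entropy rate about $p\log(1/p)$, most of which only specifies
\emph{when} the jumps occur. A short list of jump schedules does as well.

\begin{Prop}[Compressed Input]\label{prop:code}
For $0<h\leq1$ there is an ergodic finite Markov chain $X$ with $\hmu(X)\leq h$
and $\Cost(X\to Y)\leq\Cmu(h)+c$.
\end{Prop}

\begin{proof}
For $0<p\leq\frac12$ we construct an input of entropy rate at most $cp$ with cost
at most $\Cmu(p)+c$. Taking $p$ to be a small constant multiple of $h$ then gives
the claim.

Run $\mathsf M_p$ from anchor $g$ for a \emph{frame} of $N=nm$ steps, with $n$
large. On input $x\in\{0,1\}^N$, let $Q_g(w|x)$ be the probability of output $w$
and $G(g,x,w)$ the final anchor. Call $x$ \emph{sparse} if it has at most $2pN$
ones.

\emph{A likelihood bound.} Let $\zeta_0=g$ in Eq.~\eqref{eq:track}, and let $x_b$
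be the input of block $b$. Then:
\[
\frac{Q_g(w|x)}{P_g(w)}=\prod_{b<n}\frac{Q_{G_b}(w_b|x_b)}{P_{G_b}(w_b)}\,
\frac{P_{G_b}(w_b)}{P_{\zeta_b}(w_b)} .
\]
The first ratio is at most $1/\tau$ on a key, and at most $e^{cp}$ otherwise, by
Eq.~\eqref{eq:gamma}. The second is at most $e^{d_b}$, and Eq.~\eqref{eq:track}
gives $\sum_bd_b\leq c(pn+\sum_b\chi_b)$. So:
\begin{equation}
Q_g(w|x)\leq e^{cpN}P_g(w)\quad\text{for all sparse }x. \label{eq:ratio}
\end{equation}

\emph{The list.} Define the row vector $W(g,w|x)=Q_g(w|x)\,G(g,x,w)$, and let
$\overline W(g,w)$ be its average over the coin. Equation~\eqref{eq:regen} says
that:
\begin{equation}
P_{\overline W(g,w)}(v)=P_g(wv). \label{eq:Wbar}
\end{equation}
Given $w$, the last move is a rounding with probability $1-\omega$. Hence every
entry satisfies $\overline W_j(g,w)\geq\frac\tau2P_g(w)$.

Draw $x^1,\ldots,x^K$ independently from the coin conditioned on being sparse.
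By Eq.~\eqref{eq:ratio}, the ratios $W_j(g,w|x^i)/\overline W_j(g,w)$ lie in
$[0,B]$, where $B=2e^{cpN}/\tau$. Their mean is at most
$1/\Prob(\text{sparse})$, which tends to $1$ as $N\to\infty$. Take
$K=\lceil N^2B^2\rceil$ and $\lambda=p/|\mathcal A|$. For large $N$, Hoeffding's
inequality shows that their average exceeds $1+\lambda$ with probability at most
$e^{-\lambda^2N^2/2}$. There are only $|\mathcal A||\OA|^Nk$ triples $(g,w,j)$.
So we can fix a list for which every one of the numbers:
\[
r_g(w,j)=\frac1\lambda\Big(\overline W_j(g,w)
-\frac{1-\lambda}{K}\sum_{i=1}^KW_j(g,w|x^i)\Big)
\]
is strictly positive. Each $r_g$ is then a probability distribution on pairs
$(w,j)$.

\emph{The input.} Cut time into frames, with uniformly random phase, and give the
frames independent \emph{labels}. With probability $1-\lambda$, a label is a
uniform index $i\leq K$. With probability $\lambda$, it is a table that assigns
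to each $g\in\mathcal A$ an independent pair $(w,j)\sim r_g$. The symbol $X_t$
consists of the current label and the position within the frame. This is an
ergodic Markov chain. For large $N$ its entropy rate is at most:
\[
\frac1N\Big(\log2+\log K+\lambda|\mathcal A|\,(N\log|\OA|+\log k)\Big)\leq cp .
\]

\emph{The channel.} On a symbol with label $i$, pass the indicated bit of $x^i$
to $\mathsf M_p$. On a symbol whose label is a table, keep only the current
anchor $g$, look up its pair $(w,j)$, and emit the indicated symbol of $w$. At
the last position, move to anchor $e_j$. By the definition of $r_g$ and
Eq.~\eqref{eq:Wbar}, frames satisfy Eq.~\eqref{eq:regen}. So the output is $Y$.

The last symbol of a frame with a constant table resets the machine, and such
tables have positive probability. On inputs with resets arbitrarily far in the
past, the machine thus defines a channel and the joint past determines its
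state. On other inputs, emit a constant sequence. The causal state is almost
surely a function of the machine's state.

Finally, compare the current anchor with the target's mixed state at the start
of the current $m$-block. Equation~\eqref{eq:track} applies in indexed frames,
whose words are sparse, and Lemma \ref{lem:forget}(a) applies in the others. The
mean distance is therefore at most $c(p+1/n+\lambda)$, which is at most $cp$ for
large $n$. As in Prop.~\ref{prop:coin}, $C_X\leq\Cmu(p)+c$.
\end{proof}

\section{Optimality}

The machines above store a rounded mixed state. A general channel need do
nothing of the kind: its morphs may lie outside the span of the $P_{e_j}$, and it
may act on an input long after reading it. We show that such freedom saves at
most a constant.

\subsection{Rigidity}

An exact channel writes the target as a mixture, and no weighted component of a
mixture can exceed the whole on any word. The next lemma turns this worst-case
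constraint into an estimate of the mixed state. Its point is that the error is
\emph{linear} in the defect $\Gamma$. Pinsker's inequality would give only
$\sqrt\Gamma$.

\begin{Lem}[Rigidity]\label{lem:rigid}
Let $q$ be a distribution on $\OA^L$. Let $U$ and $U_w$, for $q(w)>0$, be real
functions on $\Sigma$ that are $1$-Lipschitz for $d$ and satisfy:
\begin{equation}
U(\eta)\geq\log\frac{q(w)}{P_\eta(w)}+U_w(\eta\cdot w) \label{eq:sub}
\end{equation}
for all $\eta$ and all such $w$. Put
$\Gamma(\eta)=U(\eta)-\sum_wq(w)U_w(\eta\cdot w)$. Then $\Gamma\geq0$, and there
is a point $\widehat\eta\in\Sigma$ with:
\[
d(\eta,\widehat\eta)\leq c\,\Gamma(\eta)\quad\text{for all }\eta\in\Sigma .
\]
\end{Lem}

\begin{proof}
Let $\Delta_w(\eta)\geq0$ be the slack in Eq.~\eqref{eq:sub}. Then:
\[
\Gamma(\eta)=\sum_wq(w)\Delta_w(\eta)+D(q\|P_\eta)\geq0 .
\]
Suppose that $q(w)<\tau^L/2$ for some $w$. Since $P_\eta(w)\geq\tau^L$, Pinsker's
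inequality gives $\Gamma\geq\tau^{2L}/2$ everywhere. As $d$ is bounded, any
$\widehat\eta$ will do.

Otherwise $0\leq\Delta_w\leq2\tau^{-L}\Gamma$ for every $w\in\OA^L$. Fix
$\eta,\eta'$ and write $d=d(\eta,\eta')$ and
$\Lambda(w)=\log(P_\eta(w)/P_{\eta'}(w))$. Let $\Omega$ be the maximum minus the
minimum of $\Lambda$ on $\OA^L$. Subtracting the definitions of the two slacks
gives:
\[
\Lambda(w)=\big[U(\eta')-U(\eta)\big]
+\big[U_w(\eta\cdot w)-U_w(\eta'\cdot w)\big]
+\big[\Delta_w(\eta)-\Delta_w(\eta')\big].
\]
The first bracket does not depend on $w$. The second has absolute value at most
$d/4$, by Eq.~\eqref{eq:L}. Hence:
\[
\Omega\leq\tfrac12d+2\tau^{-L}\big(\Gamma(\eta)+\Gamma(\eta')\big).
\]

On the other hand, $P_\eta$ and $P_{\eta'}$ both sum to one on $\OA^L$, so
$|\Lambda|\leq\Omega$ there. The same bound holds for shorter words, whose
likelihood ratios are averages of those of their extensions. For longer words,
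Eq.~\eqref{eq:L} gives $|\Lambda(wv)|\leq\Omega+d/4$. Therefore
$\Omega\geq\frac34d$, and:
\[
d(\eta,\eta')\leq8\tau^{-L}\big(\Gamma(\eta)+\Gamma(\eta')\big).
\]
Take $\eta'=\widehat\eta$ to minimize the continuous function $\Gamma$ on
$\Sigma$.
\end{proof}

\subsection{Arbitrary Inputs}

An input with memory might hold the target's causal state on the channel's
behalf. We first show that a low-entropy input cannot. For use in
Sec.~\ref{sec:approx}, we allow an inexact output.

\begin{Lem}[Uninformative Input]\label{lem:input}
Let a channel with $C_X<\infty$ map a stationary $X$ to $Y'$. Put
$a=\hmu(X)+\overline D(Y'\|Y)$ and $\eta'_t=\lim_\ell\pi\cdot Y'_{t-\ell:t}$.
\begin{enumerate}
\item[(a)] For every $n$,
$\E\,D\big(Q_{S_0}(\cdot|X_{0:n})\,\big\|\,P_{\eta'_0}\big)\leq na$.
\item[(b)] If $0<\delta\leq1$ and $a\leq2\delta$, then
$\Ent[J_\delta(\eta'_0)\mid X]\geq\Cmu(\delta)-c$.
\end{enumerate}
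\end{Lem}

\begin{proof}
The left side of (a) is
$a_n=\E\log\big(Q_{S_0}(Y'_{0:n}|X_{0:n})/P_{\eta'_0}(Y'_{0:n})\big)$. Numerator
and denominator both factor over time steps, so stationarity gives $a_n=na_1$.
Since $P_{\eta'_0}\geq\tau P_\pi$:
\[
a_n\leq\I[S_0,X_{0:n};Y'_{0:n}]+D(Y'_{0:n}\|Y_{0:n})+\log(1/\tau).
\]
The first term is at most $C_X+\Ent[X_{0:n}]$. Dividing by $n$ and letting
$n\to\infty$ gives $a_1\leq a$.

For (b), choose $\ell=O(\log(2/\delta))$ with $\rho^\ell\leq\delta$ and
$\|\eta T^\ell-\pi\|_1\leq\delta$ for all $\eta\in\Sigma$. Let $\nu$ be the
distribution of $Y'_{\ell:2\ell}$ given $(X,Y'_{<0})$. By (a) with $n=2\ell$ and
Pinsker's inequality, the expected total variation distance between $\nu$ and
$P_\pi$ is at most $\sqrt{2\ell\delta}+\delta$. By Fano's inequality,
distributions at distance $t$ on at most $|\OA|^\ell$ points have entropies
within $t\ell\log|\OA|+\log2$ of each other. Since
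$\ell(\sqrt{2\ell\delta}+\delta)=O(1)$:
\[
\Ent[J_\delta(\pi\cdot Y'_{\ell:2\ell})\mid X]
\geq\Ent[J_\delta(\pi\cdot Y'_{\ell:2\ell})\mid X,Y'_{<0}]
\geq\Ent[J_\delta(\pi\cdot Y_{\ell:2\ell})]-c .
\]
By Lemmas \ref{lem:forget} and \ref{lem:cells}, replacing
$\pi\cdot Y'_{\ell:2\ell}$ with $\eta'_{2\ell}$ and $\pi\cdot Y_{\ell:2\ell}$ with
$\eta_{2\ell}$ changes the outer terms by $O(1)$. Stationarity gives (b).
\end{proof}

\begin{Prop}[Entropy Bound]\label{prop:lowh}
If $X$ is stationary with $\hmu(X)\leq h$, where $0<h\leq1$, then every channel
that maps $X$ to $Y$ has $C_X\geq\Cmu(h)-c$.
\end{Prop}

\begin{proof}
Assume that $C_X<\infty$. For each value $(s,x)$ of $(S_0,X_{0:n})$ that has
positive probability, define:
\[
U_n(s,x,\eta)=\max_{w\in\OA^n}\log\frac{Q_s(w|x)}{P_\eta(w)}\geq0 .
\]
This is $1$-Lipschitz in $\eta$. The output is exactly $Y$, so
Eq.~\eqref{eq:proxy} gives, almost surely and for all $s,x,w$:
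\begin{equation}
P_{\eta_0}(w)\geq\Prob(S_0=s,X_{0:n}=x\mid Y_{<0})\,Q_s(w|x). \label{eq:dom}
\end{equation}
Therefore:
\[
u_n:=\E\,U_n(S_0,X_{0:n},\eta_0)\leq\Ent[S_0,X_{0:n}\mid Y_{<0}]
\leq C_X+\Ent[X_{0:n}] .
\]
Since $u_0=0$ and $\limsup_nu_n/n\leq h$, there is an $n$ with
$u_{n+L}-u_n\leq2Lh$.

For each value $(s,x)$ of $(S_0,X_{0:n+L})$, apply Lemma \ref{lem:rigid} with:
\[
q=Q_s(\cdot|x_{0:L}),\qquad U=U_{n+L}(s,x,\cdot),\qquad
U_w=U_n\big(s\cdot(x_{0:L},w),\,x_{L:L+n},\,\cdot\big).
\]
Equation~\eqref{eq:sub} follows from Eq.~\eqref{eq:unifilar}. Given
$(X,Y_{<0})$, the word $Y_{0:L}$ has distribution $q$. So, by stationarity:
\[
\E\,\Gamma(\eta_0)=u_{n+L}-\E\,U_n(S_L,X_{L:L+n},\eta_L)=u_{n+L}-u_n\leq2Lh .
\]
We obtain a function $\widehat\eta$ of $(S_0,X_{0:n+L})$ with
$\E\,d(\eta_0,\widehat\eta)\leq ch$. Lemma \ref{lem:cells} gives
$\Ent[J_h(\eta_0)|S_0,X]\leq c$. With Lemma \ref{lem:input}(b):
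\[
C_X\geq\Ent[J_h(\eta_0)|X]-\Ent[J_h(\eta_0)|S_0,X]\geq\Cmu(h)-c .\qedhere
\]
\end{proof}

In words, the channel's state and its input together locate the target's causal
state to within $O(h)$ on average, and the input contributes only a bounded
amount of that information.

\subsection{IID Inputs}

For an IID input, $p$ can be far smaller than the entropy rate. To reach
resolution $p$, we follow only the likeliest input sequence and cap what is
gained each time the input departs from it.

\begin{Prop}[IID Bound]\label{prop:lowp}
If $X$ is IID with $p=1-\max_x\Prob(X_0=x)>0$, then every channel that maps $X$
to $Y$ has $C_X\geq\Cmu(p)-c$.
\end{Prop}

\begin{proof}
Let $0$ be a likeliest symbol and $\theta=(1-p)^L$. We may assume that
$C_X<\infty$. We may also assume that $\theta\geq\frac12$, since otherwise
$\Cmu(p)\leq c$. Put $H_0=\Ent[S_0|Y_{<0}]$. For states of positive probability,
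define:
\[
U(s,\eta)=\sup_w\log\frac{(1-p)^{|w|}Q_s(w|0^{|w|})}{P_\eta(w)} .
\]
The empty word shows that $U\geq0$. By causality, future inputs are independent
of the joint past. So Eq.~\eqref{eq:dom} gives
$U(s,\eta_0)\leq-\log\Prob(S_0=s|Y_{<0})$ almost surely. By Lemma
\ref{lem:forget}(a), $U(s,\cdot)$ is then finite everywhere, and it is
$1$-Lipschitz. The stationary sequence $V_t=U(S_t,\eta_t)$ has $\E V_0\leq H_0$.

For each $s$, apply Lemma \ref{lem:rigid} to $U(s,\cdot)$ with
$q=Q_s(\cdot|0^L)$ and $U_w=U(s\cdot(0^L,w),\cdot)+\log\theta$. This gives a
point $\widehat\eta(s)$ and a defect. Let $\Gamma$ be the defect evaluated at
$(S_0,\eta_0)$, and let $A$ be the event $X_{0:L}=0^L$. Then:
\[
\E[\,1_A(V_L-V_0)\mid S_0,Y_{<0}]=\theta\big(\log(1/\theta)-\Gamma\big).
\]
Fix $M\geq1$. The difference $\min(V_L,M)-\min(V_0,M)$ has mean zero. It is at
most $M$, and by concavity it is also at most $1_{\{V_0\leq M\}}(V_L-V_0)$. Use
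the first bound off $A$ and the second on $A$:
\[
\theta\,\E[\Gamma\,1_{\{V_0\leq M\}}]\leq\theta\log(1/\theta)+(1-\theta)M
\leq2LpM .
\]
Two applications of Markov's inequality give:
\[
\Prob(\Gamma>pM^2)\leq\frac{H_0+4L}{M}\quad\text{for all }M\geq1 .
\]
Integrating this tail against $dM/M$ yields
$\E\log\max(1,\sqrt{\Gamma/p})\leq1+\log(H_0+4L)$. Since
$d(\eta_0,\widehat\eta(S_0))\leq c\Gamma$, Lemma \ref{lem:cells} gives
$\Ent[J_p(\eta_0)|S_0]\leq c+c\log(H_0+4L)$. Finally, $J_p(\eta_0)$ is a function
of $Y_{<0}$, so:
\[
C_X=\I[S_0;Y_{<0}]+H_0\geq\Cmu(p)-c+\big[H_0-c\log(H_0+4L)\big].
\]
The bracket is bounded below, uniformly in $H_0\geq0$.
\end{proof}

This completes the proofs of Theorems \ref{thm:h} and \ref{thm:iid}.

\section{Exact versus Approximate Transduction}\label{sec:approx}

Equation~\eqref{eq:split} can be read in two ways. We used it as a large jump of
probability $\omega$. It also describes a jump of size $\omega$ made at every
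step. Such jumps put only $O(\omega^2)$ information per step into the output. So
an input of that entropy rate imitates them well on typical words.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\emph{Lower bound.} Suppose that $C_X<\infty$. In Lemma \ref{lem:input} we have
$a\leq h+\beta\leq2h$. Part (a) with $n=k$ and Pinsker's inequality give
$\E\|Q_{S_0}(\cdot|X_{0:k})-\xi(\eta'_0)\|\leq c\sqrt h$. By Lemma
\ref{lem:cells}, $\Ent[J_{\sqrt h}(\eta'_0)|S_0,X]\leq c$. Part (b) with
$\delta=\sqrt h$ now gives $C_X\geq\Cmu(\sqrt h)-c$.

\emph{Upper bound.} Let $\omega$ be a small constant multiple of $\sqrt h$. Take
as states the mixed states $(1-\omega)g+\omega e_j$, with
$g\in\mathcal G_\omega$. Each $\omega$-cell holds $O(1)$ of them. An input symbol
is a table $x$ that assigns an index $x(s,y)\leq k$ to each state and output
symbol. In state $s$, the machine emits $y$ with probability $P_s(y)$ and moves
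to $(1-\omega)[s\cdot y]+\omega e_{x(s,y)}$. Start it in a fixed state $s_0$ and
write $R_t$ for its state. Each step adds an error of at most $c\omega$, so Lemma
\ref{lem:forget}(c) gives, along every run:
\begin{equation}
d(R_t,\,s_0\cdot Y_{0:t})\leq c\omega . \label{eq:close}
\end{equation}

First let the tables be IID, with entries $x(s,y)\sim\kappa(s\cdot y)$. By
Eq.~\eqref{eq:split}, Eq.~\eqref{eq:regen} holds for blocks of length one. So the
output has distribution $P_{s_0}$. Over $N$ steps, consider:
\[
\iota=\log\frac{Q_{s_0}(Y_{0:N}|X_{0:N})}{P_{s_0}(Y_{0:N})}
=\sum_{t<N}\log\frac{P_{R_t}(Y_t)}{P_{s_0\cdot Y_{0:t}}(Y_t)} .
\]
The summands are bounded. Their conditional means are relative entropies, which
are at most the corresponding $\chi^2$ divergences. By Eq.~\eqref{eq:close},
these are at most $c_1\omega^2$ for a constant $c_1$. The remaining martingale
has variance $O(N)$, so $\E(\iota-c_1\omega^2N)^+\leq c\sqrt N$.

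Now draw a list of $K=\lceil e^{c_1\omega^2N}\rceil$ independent input words of
length $N$. When the input is chosen uniformly from the list, let $\overline Q$
be the output distribution and $\overline\pi$ the time-averaged state
distribution. Single out the word that produced the output and apply Jensen's
inequality to the others. Averaged over lists, this gives:
\[
\E\,D(\overline Q\|P_{s_0})\leq\E\log(1+e^\iota/K)\leq c\sqrt N .
\]

The mean of $\overline\pi$ is the time-averaged state distribution under IID
tables. Fix $\ell$ with $\rho^\ell\leq\omega$. For $t\geq\ell$, $R_t$ is within
$c\omega$ of $\pi\cdot Y_{t-\ell:t}$, and the distribution of $Y_{t-\ell:t}$
tends to $P_\pi$. Concavity of entropy and Lemmas \ref{lem:forget} and
\ref{lem:cells} thus give
$\E\Ent[\overline\pi]\leq\Ent[\E\overline\pi]\leq\Cmu(\omega)+c$ for large $N$.
So some list satisfies:
\begin{equation}
\Ent[\overline\pi]+D(\overline Q\|P_{s_0})/\sqrt N\leq\Cmu(\omega)+c .
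\label{eq:list}
\end{equation}

Use frames of length $N$ with uniform phase and independent uniform indices into
this list. The input symbol is the index together with the position in the
frame. Its entropy rate is $(\log K)/N$, which is at most $h$ for our $\omega$
and large $N$. Let the last position of a frame reset the machine to $s_0$. As in
Prop.~\ref{prop:code}, this defines a channel, and
$C_X\leq\Ent[\overline\pi]\leq\Cmu(\sqrt h)+c$. Given the phase, its output $Y'$
consists of independent frames distributed as $\overline Q$. Since
$P_\eta\geq\tau P_{s_0}$ for all $\eta$, convexity of relative entropy gives:
\[
\overline D(Y'\|Y)\leq\frac{D(\overline Q\|P_{s_0})+\log(1/\tau)}{N}.
\]
By Eq.~\eqref{eq:list}, this is at most $\beta$ for large $N$.
\end{proof}

\begin{Cor}[Exactness Doubles the Cost]\label{cor:double}
If the target satisfies Eq.~\eqref{eq:pos} and $d_\mu$ exists, then:
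\[
\lim_{h\to0}\frac{\Cost(h)}{\log(1/h)}=d_\mu
\qquad\text{and}\qquad
\lim_{h\to0}\;\lim_{\beta\to0}\frac{\Cost_\beta(h)}{\log(1/h)}=\frac{d_\mu}2 .
\]
\end{Cor}

\begin{proof}
The inner limit exists by monotonicity in $\beta$. Apply Theorems \ref{thm:h} and
\ref{thm:approx}.
\end{proof}

\section{Example Revisited}

For the Cantor Process, both mixed-state maps have derivative
$1/(50P_\eta(y)^2)$. Their mean contraction rate is therefore
$\log50-2\hmu(Y)$. For smooth injective contractions of an interval with disjoint
images and nonvanishing derivatives, the image of an ergodic measure has
dimension equal to its entropy divided by this rate \cite{FH}. After any past,
the likelier next symbol has probability between $11/20$ and $17/30$, which fixes
$\hmu(Y)$ closely enough to give:
\[
d_\mu=\frac{\hmu(Y)}{\log50-2\hmu(Y)}\approx0.27 .
\]

Letting $h\to0$ in Prop.~\ref{prop:lowh} shows that every input of zero entropy
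rate leaves the cost infinite, however elaborate that input is. Any nonconstant
coin makes the cost finite. In the long run, each halving of the permitted
entropy rate adds about $0.27$ bits to the exact cost and about $0.135$ bits to
the approximate cost.

\section{Discussion}

\subsection{Related Work: Modeling}

Mixed states and their invariant measure are due to Blackwell \cite{Blackwell}.
The closest precedent is the work of Marzen and Crutchfield \cite{MC}. They
coarse-grain the mixed-state simplex and use its information dimension to bound
from above the cost of \emph{lossy} prediction. Jurgens and Crutchfield \cite{JC}
named this dimension $d_\mu$ and developed ways to calculate it. The function
$\Cmu(\delta)$ comes from those works. Theorems \ref{thm:h} and \ref{thm:iid}
show that it also solves an \emph{exact} realization problem, with a converse
over all channels and a bounded error at every scale.

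L\"ohr and Ay \cite{LA} showed that generators can be much smaller than \eM s,
and Ref.~\cite{RJMC} finds minimal generators for binary Markov chains. A
transducer with IID input is a generator whose nonunifilar choices are made by
that input. Theorem \ref{thm:iid} describes how the generator's advantage is lost
as those choices become rare. Recent work on transducers treats their
decomposition \cite{Boyd} and the stability of their minimal presentations
\cite{Cif}. There the input-output behavior is given. We know of no earlier
evaluation of the least complexity over all channels with a prescribed input and
output.

\subsection{Related Work: Simulation}

Several ingredients are borrowed. Lemma \ref{lem:forget} is a form of the
standard forgetting property of positive filters. Equation~\eqref{eq:split}
combines interpolation of beliefs on a grid \cite{Lovejoy} with splitting off a
dominated component \cite{Nummelin}. The random lists are instances of soft
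covering \cite{Wyner,HV}, and the Jensen estimate in Sec.~\ref{sec:approx}
follows Ref.~\cite{HK}. The function $U$ in Prop.~\ref{prop:lowp} is modeled on
the subactions of ergodic optimization \cite{Jenkinson}.

Kumar, Li, and El Gamal \cite{KLE} asked whether exact simulation of correlated
sources needs more common randomness than approximate simulation. Yu and Tan
\cite{YT} showed that it can, by relating exactness to pointwise domination. We
use their principle in Eq.~\eqref{eq:dom} and in the residual $r_g$. Their
resource is a rate of randomness for memoryless sources. The new step here is
Lemma \ref{lem:rigid}, which converts domination into a bound on \emph{memory}.

\subsection{Applications}

\subsubsection{Distances between Processes}

The most direct reading of the distance proposed in Ref.~\cite{BC} is
$\Cost(X\to Y)$ itself. It fails the triangle inequality by an unbounded amount.

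\begin{Cor}[No Triangle Inequality]
Let $Y$ satisfy Eq.~\eqref{eq:pos} and have $\Cmu=\infty$, and let $B_p$ be the
coin of bias $p$. Then $\Cost(B_p\to B_{1/2})=0$ and $\Cost(B_{1/2}\to Y)<\infty$,
while $\Cost(B_p\to Y)\to\infty$ as $p\to0$.
\end{Cor}

\begin{proof}
The channel that ignores its input and emits fair bits has one state. The other
two claims follow from Theorem \ref{thm:iid}.
\end{proof}

The three reverse costs vanish, since their targets are IID. So symmetrizing by a
sum or a maximum does not repair the inequality.

\subsubsection{Process Decomposition}

Reference \cite{BC} also asks for optimal ways to split a process into a source
followed by an instrument. Charge such a split for both memories,
$\Cmu(X)+C_X$, and limit the source to entropy rate $h$. The inputs of
Prop.~\ref{prop:code} have large alphabets and much memory of their own, so they
are poor choices here. A coin with $p$ of order $h/\log(2/h)$ has no memory. For
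a positive target, Theorems \ref{thm:h} and \ref{thm:iid} therefore place the
least total between $\Cmu(h)-c$ and $\Cmu(h/\log(2/h))+c$. When $d_\mu$ exists,
both bounds are $(d_\mu+o(1))\log(1/h)$.

\section{Conclusion}

For targets with a strictly positive hidden Markov presentation, we determined to
within a constant the least memory of a channel that produces the target from a
weak input. The answer is always the target's own statistical complexity, read at
a resolution fixed by the input. That resolution is $h$ for the best input of
entropy rate $h$, $p$ for an IID input, and $\sqrt h$ once any small error is
tolerated.

Two problems remain open here. Positivity was used both for uniform forgetting
and to leave room for rounding, and we do not know whether the same laws hold for
models with forbidden transitions. We also minimized only the input-dependent
complexity $C_X$. Our lower bounds apply to the larger channel complexity
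$\overline{\Cmu}$ and topological complexity $C_0$ of Ref.~\cite{BC}, but those
are sensitive to rarely visited states and may grow at other rates.

\end{document}
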